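# Minimax Rates for Learning Non-transitive Preferences from Ranked Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-parametric pairwise learning when labels are seen only through rankings. A sample of $n$ items with inputs in $[0,1]^d$ arrives in ranked lists of length $K$. The target is the probability that one input is preferred to another. It is assumed to be $r$-smooth and need not be transitive. We prove that, up to logarithmic factors, the minimax squared error is
$$n^{-\frac{2r}{2r+d}}+(nK^2)^{-\frac{2r}{2r+D}},\qquad D=d+\min\{d,r\},$$
for every $d$, $r$ and $2\le K\le n$. Thus the effective dimension of a pair is $D$ rather than $2d$, and a short list is worth $K^3$ independent comparisons. Lists of length $n^{1/6}$ always give the rate that the labels themselves would give. Kernel smoothers of the comparisons obtain none of these gains. For $K=2$, empirical risk minimization over anti-symmetric deep ReLU networks attains the optimal rate.

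## 1 Introduction

Pairwise learning seeks a predictor $f(x,x')$ of the relation between two inputs. In the standard model for ranking [3], an item is a pair $(X,Y)$ with a real label $Y$, and the item with the larger label is preferred. The Bayes ranking rule is the sign of
$$f_\rho(x,x')=\mathbb P(Y>Y'\mid x,x')-\mathbb P(Y<Y'\mid x,x').$$
Intransitive dice show that this rule can contain cycles. No score difference $s(x)-s(x')$ then represents it.

Zhou, Huang, Feng, Wang and Zhou [1] proved an oracle inequality for general pairwise losses and proposed anti-symmetric ReLU networks as a hypothesis space. They identified the effective learning of non-transitive relations as an open question, and addressed it experimentally. Their optimal rate $n^{-2r/(2r+d)}$ concerns a target that is a score difference. For general ranking targets, the network bound of [2] involves the dimension $2d$ of a pair.

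There is also a gap between the data used in theory and in practice. The theory in [1, 2, 3] compares every item with every other. The experiments in [1] use sampled pairs and retrieval data grouped by query. Annotators typically order a few items at a time, and their scales cannot be compared. We therefore consider $n$ items ranked in separate lists of length $K$. The case $K=2$ gives independent comparisons, and $K=n$ gives the full U-statistic setting.

In this paper, we determine the minimax rate over this whole range. It has three consequences.

1. **Non-transitivity costs $\min\{d,r\}$ extra dimensions.** For Lipschitz targets and $K=2$, the rate is $n^{-2/(d+3)}$ instead of $n^{-2/(2d+2)}$. The gain comes only from the existence of labels, whose conditional laws are otherwise arbitrary.
2. **A list is worth $K^3$ comparisons.** With $m=n/K$ lists, the second term of the rate is $(mK^3)^{-2r/(2r+D)}$. A list contains fewer than $K^2$ comparisons, but it also reveals how close each one was.
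3. **Short lists suffice.** The rate for observed labels is reached at
$$K_*=n^{\frac{\min\{d,r\}}{2(2r+d)}}\le n^{1/6},$$
and at no polynomially smaller length. Linear methods need $K\gtrsim n^{d/(2r+d)}$.

The main idea is to split each comparison according to the gap between the two ranks. Pairs with a large gap are numerous and noisy, but their mean has nearly low rank. Pairs with a small gap carry the rest of the complexity, but each item influences very few of them.

**Organization of the paper.** Section 2 gives the setting. Section 3 states the minimax theorem and describes the estimator. Section 4 treats deep ReLU networks, and Section 5 concludes. The proofs are in the appendices.

| Symbol | Meaning |
|---|---|
| $n$, $K$, $m=n/K$ | number of items, list length, number of lists |
| $d$, $r$ | input dimension, smoothness index |
| $D$ | effective dimension $d+\min\{d,r\}$ |
| $f_\rho$, $\mathcal F$ | true predictor, class of true predictors |
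| $R_i$ | rank of item $i$ in its list |

*Table 1: Main notation.*

## 2 Learning Setting and Preliminaries

Let $\rho$ be a distribution on $[0,1]^d\times\mathbb R$ with input marginal $\mu$. We draw $n=mK\ge3$ independent items from $\rho$, grouped into $m$ lists of length $K\ge2$. For each list we observe the inputs $X_1,\dots,X_K$ and the ranks $R_1,\dots,R_K$ of the labels, in increasing order. Ties are broken by independent uniform variables $\zeta_i\in[0,1]$ attached to the items. The labels are not observed.

The outcome $T=\operatorname{sgn}(R_1-R_2)$ has conditional mean
$$f_\rho(x,x')=\iint\operatorname{sgn}(y-y')\,d\rho(y|x)\,d\rho(y'|x').\tag{2.1}$$
The excess least squares risk of $f$ is therefore $\|f-f_\rho\|^2$, where $\|\cdot\|$ is the norm of $L^2(\mu\times\mu)$.

Let $s_f=1$ where $f\ge0$, and $s_f=-1$ elsewhere. The excess probability that $s_f$ mispredicts $T$ is
$$\mathcal R(f)=\mathbb E\big[|f_\rho|\,\mathbf 1\{s_ff_\rho<0\}\big]\le\|f-f_\rho\|.\tag{2.2}$$

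**Assumption 1.** For some $r,\Lambda>0$, the function (2.1) has $r$-Hölder norm at most $\Lambda$ on $[0,1]^{2d}$. That is, its derivatives of order at most $\lceil r\rceil-1$ are bounded by $\Lambda$, and those of the top order are $(r-\lceil r\rceil+1)$-Hölder with constant $\Lambda$.

We write $\mathcal F$ for the class of all such functions. The map $x\mapsto\rho(\cdot|x)$ need not be smooth.

*Example 1. Score models.* If $Y=s(X)+\text{Gaussian noise}$ with $s$ smooth, then $f_\rho$ is a smooth function of $s(x)-s(x')$.

*Example 2. Cyclic preferences.* Each of the dice $\{2,4,9\}$, $\{1,6,8\}$, $\{3,5,7\}$ beats the next, cyclically, with probability $5/9$. Mixing them with smooth weights depending on $x$ gives smooth non-transitive targets.

**Assumption 2.** The marginal $\mu$ has a density with values in $[c_0,1/c_0]$, where $0<c_0\le1$. The density is unknown to the learner.

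Throughout, $c$ and $C$ are positive constants depending only on $d,r,\Lambda,c_0$. In particular, they do not depend on $K$. For matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

Let $\mathcal N(\mathcal F,\delta)$ be the smallest size of a $\delta$-net of $\mathcal F$ in the uniform norm. A Hölder ball in $2d$ variables has entropy of order $\delta^{-2d/r}$. The class $\mathcal F$ is much smaller when $d>r$.

**Proposition 1.** For $0<\delta\le1$, we have $\log\mathcal N(\mathcal F,\delta)\le C\delta^{-D/r}\log(2/\delta)$.

## 3 Main Results

Set
$$\varepsilon=\max\Big\{n^{-\frac r{2r+d}},\ (nK^2)^{-\frac r{2r+D}}\Big\}.\tag{3.1}$$
The two terms are equal at $K=K_*=n^{(D-d)/(2(2r+d))}$.

**Theorem 1.** Let $d\ge1$, $r>0$ and $2\le K\le n$.

(a) There is an estimator $\hat f$ such that, under Assumptions 1 and 2,
$$\mathbb E\|\hat f-f_\rho\|^2\le C\varepsilon^2\log^5n,\qquad \mathbb E\mathcal R(\hat f)\le C\varepsilon\log^{5/2}n.$$

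(b) For every estimator $\hat f$, there is a distribution satisfying Assumption 1, with $\mu$ uniform, for which
$$\mathbb E\|\hat f-f_\rho\|^2\ge c\,\varepsilon_-^2,\qquad \mathbb E\mathcal R(\hat f)\ge c\,\varepsilon_-.$$
Here $\varepsilon_-$ is (3.1) with $nK^2$ replaced by $nK^2\log n$. The bounds given by the first term of (3.1) hold even if the labels are observed.

We now describe the estimator. If $K>\lceil K_*\rceil$, cut each list by item index into sublists of length $\lceil K_*\rceil$ and discard the remainder. This keeps at least half of the items and changes $\varepsilon$ by a bounded factor. We may therefore assume $K\le CK_*$.

**Step 1 (features).** Divide $[0,1]^d$ into $\lceil\varepsilon^{-1/r}\rceil^d$ equal cubes. Let $\phi(x)\in\mathbb R^N$ be a Lebesgue-orthonormal basis of the piecewise polynomials of degree at most $\lceil r\rceil$ in each coordinate. Summing over all items, put
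$$\hat G=\frac1n\sum_i\phi(X_i)\phi(X_i)^\top,\qquad A(g)=\iint g(x,x')\phi(x)\phi(x')^\top dx\,dx'.$$

**Step 2 (splitting by rank gap).** Let $p=\lceil\log_2n\rceil+1$. For an integer $b\ge1$, let $v_b$ be the odd function on $\mathbb Z$ with
$$v_b(k)=\mathbb P(1+\xi_1+\dots+\xi_p<k),\qquad k\ge1,$$
where the $\xi_i$ are independent and uniform on $\{1,\dots,b\}$. With $l_*=\lceil\log_2K\rceil$, define
$$w_0=\operatorname{sgn}-v_1,\qquad w_l=v_{2^{l-1}}-v_{2^l}\quad(0<l<l_*),\qquad w_{l_*}=v_{2^{l_*-1}}.$$
Then $\sum_lw_l=\operatorname{sgn}$. Form the matrices
$$\hat B_l=\frac1{n(K-1)}\sum_{\text{lists}}\ \sum_{i\ne j}w_l(R_i-R_j)\,\phi(X_i)\phi(X_j)^\top.$$

**Step 3 (denoising the distant pairs).** Put $b_l=p2^{l+1}$ and
$$\tau_l=C_1\frac{b_l}K\sqrt{\frac Nn}\log n,$$
where $C_1$ is a sufficiently large constant. Obtain $\tilde B_l$ from $\hat B_l$ by setting to zero all singular values that are at most $2\tau_l$. Let $\tilde B=\hat B_0+\sum_{l\ge1}\tilde B_l$.

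**Step 4 (fitting).** Let $\mathcal G\subset\mathcal F$ be a smallest $\varepsilon$-net in the uniform norm. Output
$$\hat f\in\arg\min_{g\in\mathcal G}\ \big\langle A(g),\hat GA(g)\hat G\big\rangle-2\big\langle A(g),\tilde B\big\rangle.\tag{3.2}$$

Only Step 4 is computationally expensive. It can be replaced by one more thresholding.

**Theorem 2.** Replace $D$ by $d+\min\{d,2r\}$ in the definitions of $\varepsilon$ and $K_*$. Let $\hat f$ be
$$\phi(x)^\top\hat G^{-1}\Big(\sum_{l\ge0}\tilde B_l\Big)\hat G^{-1}\phi(x'),$$
clipped to $[-1,1]$, or zero if $\hat G$ is singular. Under Assumptions 1 and 2, this polynomial-time estimator satisfies $\mathbb E\|\hat f-f_\rho\|^2\le C\varepsilon^2\log^5n$.

Up to logarithms, this estimator is optimal for every $K$ when $d\le r$, and for every $d$ and $r$ when $K\ge n^{1/4}$.

Call an estimator *linear in the comparisons* if it has the form
$$\hat f=g_0+\sum_{\text{lists}}\sum_{i<j}\operatorname{sgn}(R_i-R_j)\,g_{ij}.$$
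The functions $g_0,g_{ij}$ may depend on the list and on all inputs, but not on the ranks. This covers conditional U-statistics, local polynomial smoothers and pairwise kernel ridge regression, with any fixed kernel and tuning.

**Theorem 3.** For every estimator that is linear in the comparisons, there is a distribution satisfying Assumption 1, with $\mu$ uniform, for which
$$\mathbb E\|\hat f-f_\rho\|^2\ge c\,(nK)^{-\frac{2r}{2r+2d}}.$$

Linear methods thus lose twice: they have $2d$ in place of $D$, and $nK$ in place of $nK^2$.

| Work | Data | Target | Rate, ignoring logarithms |
|---|---|---|---|
| [1] | labels | score difference | $n^{-2r/(2r+d)}$ |
| [5] | all pairs | smooth dyadic regression | $n^{-2r/(2r+d)}$ |
| [6], applied to pairs | $K=2$ | any smooth function | $n^{-2r/(2r+2d)}$ |
| This paper | every $K$ | any $f_\rho\in\mathcal F$ | $n^{-2r/(2r+d)}+(nK^2)^{-2r/(2r+D)}$ |

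*Table 2: Squared error rates. The results of [5] are for pointwise and uniform error.*

**Comparison with related works.** The exponent at $K=n$ is not new. Kernel smoothers that use all pairs have $d$-dimensional variance, as shown by Stute [4] and by Graham, Niu and Powell [5]. To our knowledge, the second term of the rate is new, including at $K=2$.

For finitely many items, Shah et al. [7] treat stochastically transitive matrices. Lee and Chen [8] allow cycles but assume a nuclear norm bound. With covariates, Luo et al. [9] obtain $d$-dimensional rates in a score model, and Wills et al. [10] bound from below the error that cycles force on score functions. In the Plackett–Luce model, breaking a list into pairs is optimal up to logarithms, and a list is worth about $K$ comparisons [11]. That agrees with the first term of our rate.

Several ingredients have earlier sources:

- Singular value thresholding is analyzed in [12, 13].
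- Splitting a singular kernel into a near field and low-rank far fields is the principle of fast multipole methods [14]. Here it is carried out on ranks, because the locations are hidden.
- The list lower bound views a ranking as interval censoring [15].
- Theorem 3 uses a second-moment argument of the kind familiar for linear estimators [16].
- The quantile code behind Proposition 1 is analogous to the compression of random utility models in [17].

## 4 Optimal rates with deep ReLU networks

We now show that, for independent comparisons, the architecture of [1] attains the optimal rate by plain empirical risk minimization.

### 4.1 Approximation of a non-transitive predictor

Let $\pi$ clip its argument to $[-1/2,1/2]$. Following [1], let $\mathcal H(L,W)$ consist of the functions
$$f(x,x')=\pi(\Phi(x,x'))-\pi(\Phi(x',x)),$$
where $\Phi$ is a ReLU network of depth at most $L$, with at most $W$ nonzero weights and at most $W$ units.

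**Theorem 4.** For every $f\in\mathcal F$ and $0<\delta\le1/2$, there is a ReLU network $\Phi$ with $\|\Phi-f\|_\infty\le\delta$, depth at most $L_\delta=C\log(1/\delta)$, and at most $W_\delta=C\delta^{-D/r}\log(1/\delta)$ nonzero weights and units.

The general bound for $2d$ variables is $C\delta^{-2d/r}\log(1/\delta)$ [18]. Our network improves on it by storing quantiles of the label laws at grid points and comparing them.

### 4.2 Learning from comparisons with deep ReLU networks

Let $K=2$, so that the data are $m$ independent triples $(X,X',T)$. Minimizers below may be approximate, to within $1/m$.

**Theorem 5.** Suppose Assumption 1 holds, and let $\mu$ be arbitrary. For $\theta\ge0$, put
$$\delta=\min\Big\{\tfrac12,\ (n^{-1}\log^4n)^{\frac r{D+r(2+\theta)}}\Big\},\qquad\mathcal H=\mathcal H(L_\delta,W_\delta).$$

(a) Take $\theta=0$. The empirical minimizer of $(f-T)^2$ over $\mathcal H$ satisfies
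$$\mathbb E\|\hat f-f_\rho\|^2\le C\,(n^{-1}\log^4n)^{\frac{2r}{2r+D}}.$$

(b) Suppose $\mathbb P(|f_\rho(X,X')|\le t)\le C_\theta t^\theta$ for all $t>0$. The empirical minimizer of $(1-Tf)_+$ over $\mathcal H$ satisfies
$$\mathbb E\mathcal R(\hat f)\le C\,(n^{-1}\log^4n)^{\frac{r(1+\theta)}{D+r(2+\theta)}},$$
where $C$ also depends on $\theta$ and $C_\theta$.

**Comparison with related works.** Part (a) matches Theorem 1(b) up to logarithms. By Theorem 3, these networks beat every linear method by a power of $n$ when $d>r$. Part (b) has the form of the rate in [2], with $2d$ replaced by $D$, and it uses only $n/2$ comparisons.

## 5 Conclusion

We determined, up to logarithms, how well smooth non-transitive preferences can be learned from ranked lists of any length. The effective dimension is $d+\min\{d,r\}$, and the value of a list grows cubically with its length until the rate for observed labels is reached.

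Two questions remain open. We have not identified the exact logarithmic factors. For $d>r$ and short lists, we do not know whether the optimal rate can be attained in polynomial time.

## References

[1] J. Zhou, S. Huang, H. Feng, P. Wang, D.-X. Zhou. Fine-grained analysis of non-parametric estimation for pairwise learning. arXiv:2305.19640.

[2] S. Huang, J. Zhou, H. Feng, D.-X. Zhou. Generalization analysis of pairwise learning for ranking with deep neural networks. *Neural Computation*, 2023.

[3] S. Clémençon, G. Lugosi, N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.*, 2008.

[4] W. Stute. Conditional U-statistics. *Ann. Probab.*, 1991.

[5] B. Graham, F. Niu, J. Powell. Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.

[6] C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.

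[7] N. Shah, S. Balakrishnan, A. Guntuboyina, M. Wainwright. Stochastically transitive models for pairwise comparisons: statistical and computational issues. arXiv:1510.05610.

[8] S. M. Lee, Y. Chen. Pairwise comparisons without stochastic transitivity: model, theory and applications. *JMLR*, 2026.

[9] Y. Luo, S. Fang, R. Han, Y. Xu. Deep ranking with heterogeneous effects. arXiv:2604.16129.

[10] J. Wills, Y. Li, Y. Ying, D.-X. Zhou. Statistical learning theory for direct preference optimization. arXiv:2610.25856.

[11] B. Hajek, S. Oh, J. Xu. Minimax-optimal inference from partial rankings. *NeurIPS*, 2014.

[12] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.*, 2015.

[13] V. Koltchinskii, K. Lounici, A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 2011.

[14] L. Greengard, V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 1987.

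[15] P. Groeneboom, J. Wellner. *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser, 1992.

[16] D. Donoho, I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.

[17] F. Chierichetti, R. Kumar, A. Tomkins. Light RUMs. *ICML*, 2021.

[18] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

[19] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[21] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[22] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[23] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

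[24] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

# Appendix

## A Proofs for the upper bounds

### A.1 The capacity of $\mathcal F$

Fix $0<\delta\le1$, and put $q=\lceil\delta^{-1/r}\rceil$, $s=\lceil r\rceil$ and $k=\lceil1/\delta\rceil$. Let $z_1,\dots,z_M$ be the grid of spacing $1/(sq)$ in $[0,1]^d$, so that $M\le C\delta^{-d/r}$.

Let $e_\nu$ be the continuous tensor-product Lagrange basis of coordinate degree $s$ on the cubes of side $1/q$. Each $e_\nu$ is supported within $\ell_\infty$-distance $1/q$ of $z_\nu$, and $\sum_\nu|e_\nu|\le C$. Interpolation reproduces Taylor polynomials on each product of two cubes. Hence, for $f\in\mathcal F$,
$$\Big\|f-\sum_{\nu,\nu'}f(z_\nu,z_{\nu'})\,e_\nu\otimes e_{\nu'}\Big\|_\infty\le C\delta.\tag{A.1}$$

For $u,u'\in\mathbb R^k$, define
$$\Psi(u,u')=k^{-2}\sum_{i,j}\max\{-1,\min\{1,u_i-u'_j\}\}.$$

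**Lemma 1.** For every $f\in\mathcal F$, there are $u_1,\dots,u_M\in\{1,\dots,Mk\}^k$ such that
$$\Big\|f-\sum_{\nu,\nu'}\Psi(u_\nu,u_{\nu'})\,e_\nu\otimes e_{\nu'}\Big\|_\infty\le C\delta.$$

*Proof.* Replace $\rho(\cdot|z_\nu)$ by the uniform distribution on its quantiles of levels $(i-\frac12)/k$, $1\le i\le k$. This changes its distribution function by at most $1/(2k)$.

If $Y'$ has distribution function $F$, then $\mathbb E\operatorname{sgn}(y-Y')=F(y-)+F(y)-1$. Replacing the two laws in (2.1) one at a time therefore changes $f(z_\nu,z_{\nu'})$ by at most $2/k$.

Now replace each of the $Mk$ quantiles by its position among their distinct values. All comparisons are preserved. On integers, the clipped difference equals the sign of the difference. So the resulting vectors satisfy $|f(z_\nu,z_{\nu'})-\Psi(u_\nu,u_{\nu'})|\le2/k$, and (A.1) gives the claim. ∎

*Proof of Proposition 1.* If $d>r$, Lemma 1 gives a $C\delta$-cover with at most $(Mk)^{Mk}$ elements, and $Mk\le C\delta^{-D/r}$. If $d\le r$, round the $M^2\le C\delta^{-D/r}$ nodal values in (A.1) to multiples of $\delta$. In both cases, rescale $\delta$ and move the centers into $\mathcal F$. ∎

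### A.2 Upper bounds for the rank-gap statistics

From (3.1) and $K\le CK_*$ we have
$$N\le C\varepsilon^{-d/r},\qquad N/n\le C\varepsilon^2,\qquad \varepsilon^{-D/r}\le nK^2\varepsilon^2,\qquad K^2N\le Cn^{\frac D{2r+d}}\le Cn.\tag{A.2}$$
The basis satisfies $|\phi(x)|^2\le CN$. The eigenvalues of $G=\mathbb E\phi(X)\phi(X)^\top$ lie in $[c_0,1/c_0]$.

The projection $\Pi g(x,x')=\phi(x)^\top A(g)\phi(x')$ acts cube by cube. Consequently $\|\Pi g\|_\infty\le C\|g\|_\infty$. For $g\in\mathcal F$, also $\|g-\Pi g\|_\infty\le C\varepsilon$ and $\|A(g)\|_F\le1$.

Testing against matrices of unit Frobenius norm gives, for any random variable $Z$,
$$\big\|\mathbb E[Z\phi(X_1)\phi(X_2)^\top]\big\|_F\le C(\mathbb EZ^2)^{1/2}.\tag{A.3}$$

Write $B(w)=\mathbb E[w(R_1-R_2)\phi(X_1)\phi(X_2)^\top]$ and $B_l=B(w_l)=\mathbb E\hat B_l$. Then
$$B:=\sum_lB_l=\mathbb E[f_\rho(X_1,X_2)\phi(X_1)\phi(X_2)^\top].$$

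The next lemma shows that distant pairs have a nearly low-rank mean, whatever the label distribution.

**Lemma 2.** The matrix $B(v_b)$ is within Frobenius distance $C/n$ of a matrix of rank at most $p\lceil2K/b\rceil$. Hence, for $l\ge1$, $B_l$ is within $C/n$ of a matrix of rank at most $10pK2^{-l}$.

*Proof.* Let $F$ be the marginal distribution function of $Y$, and set
$$U_i=F(Y_i-)+\zeta_i\,(F(Y_i)-F(Y_i-)).$$
The $U_i$ are independent and uniform on $[0,1]$, and their ranks are almost surely the $R_i$. Given items 1 and 2, the number of items between them is $\mathrm{Bin}(K-2,|U_1-U_2|)$. Thus
$$B(v_b)=\mathbb E[V(U_1-U_2)\phi(X_1)\phi(X_2)^\top],$$
where $V$ is odd and $V(t)=\mathbb E\,v_b(1+\mathrm{Bin}(K-2,t))$ for $t\in[0,1]$.

Since $v_b(k)=0$ for $1\le k\le p+1$, this polynomial is divisible by $t^{p+1}$. So $V\in C^p[-1,1]$.

On the positive integers, $v_b$ is a unit step convolved $p$ times with the uniform law on $\{1,\dots,b\}$. The forward difference $\Delta$ of that uniform law has $\ell_1$-norm $2/b$. Hence $|\Delta^pv_b|\le(2/b)^p$ there.

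For $p\le K-2$, the derivative formula for Bernstein polynomials gives
$$V^{(p)}(t)=\frac{(K-2)!}{(K-2-p)!}\,\mathbb E\,(\Delta^pv_b)\big(1+\mathrm{Bin}(K-2-p,t)\big),\qquad t\ge0.$$
For $p>K-2$ the derivative vanishes. In either case $|V^{(p)}|\le(2K/b)^p$.

Divide $[0,1]$ into $\lceil2K/b\rceil$ equal intervals. If $u$ lies in the one with left endpoint $u_0$, then for every $u'\in[0,1]$,
$$\Big|V(u-u')-\sum_{i<p}\frac{(u-u_0)^i}{i!}V^{(i)}(u_0-u')\Big|\le\frac1{p!}\le\frac1n.$$
So $V(u-u')$ is uniformly within $1/n$ of a sum of $p\lceil2K/b\rceil$ products $\alpha(u)\beta(u')$. By independence of the two items, each product contributes a matrix of rank at most one. Inequality (A.3) bounds the error.

The last assertion follows from the definition of $w_l$ and from $2^l<2K$. ∎

We next use three standard inequalities.

- *Efron–Stein* [19]. If $Z$ is a function of independent variables and $Z_k$ does not depend on the $k$-th, then $\operatorname{Var}Z\le\sum_k\mathbb E(Z-Z_k)^2$.
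- *Bounded differences* [19]. If changing one of $n$ independent variables changes $Z$ by at most $a$, then $Z-\mathbb EZ$ is sub-Gaussian with variance proxy $na^2/4$.
- *Matrix Bernstein* [20]. Let $Z_t$ be independent centered $N\times N$ matrices with $\|Z_t\|_{\rm op}\le a$. If $\sum\mathbb EZ_tZ_t^\top$ and $\sum\mathbb EZ_t^\top Z_t$ have norm at most $v$, then $\mathbb P(\|\sum Z_t\|_{\rm op}\ge u)\le2N\exp(-u^2/(2v+2au/3))$.

**Lemma 3.** (i) With probability at least $1-1/n$, we have $\|\hat B_l-B_l\|_{\rm op}\le\tau_l$ for all $l$, and $\|\hat G-G\|_{\rm op}\le C\varepsilon\log n$.

(ii) For bounded $g$, the variable $\langle A(g),\hat B_0-B_0\rangle$ is sub-Gaussian with variance proxy $Cp^2\|g\|_\infty^2/(nK^2)$.

*Proof.* Fix $l$, and write $w=w_l$, $b=b_l$ and $\phi_i=\phi(X_i)$. On $\{1,\dots,K-1\}$, the function $w$ is bounded by 1, has total variation at most 2, and vanishes beyond $b$.

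For one list, let $S=\sum_{i\ne j}w(R_i-R_j)\phi_i\phi_j^\top$. Let $S_k$ be the same statistic after deleting item $k$ and ranking the others again. Then
$$S-S_k=\sum_{i\ne j}c^k_{ij}\,\phi_i\phi_j^\top.$$
With $t=|R_i-R_j|$, the coefficients satisfy
$$|c^k_{ij}|=\begin{cases}|w(t)|&\text{if }k\in\{i,j\},\\ |w(t)-w(t-1)|&\text{if $k$ is ranked between $i$ and $j$},\\ 0&\text{otherwise.}\end{cases}$$

Among ordered pairs with gap $t$, at most 4 contain a given item and at most $2(t-1)$ straddle it. Also, a given $i$ has at most two partners at gap $t$, each with $t-1$ items in between. Therefore both of the sums
$$\sum_{i,j}|c^k_{ij}|\quad(k\text{ fixed}),\qquad\sum_{k,j}|c^k_{ij}|\quad(i\text{ fixed})$$
are at most
$$4\sum_t|w(t)|+2\sum_{t\ge2}(t-1)|w(t)-w(t-1)|\le8b.\tag{A.4}$$

For a unit vector $u$, apply Efron–Stein to each coordinate of $S^\top u$, and then Cauchy–Schwarz and (A.4):
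$$\begin{aligned}\mathbb E|(S-\mathbb ES)^\top u|^2&\le\sum_k\mathbb E\Big|\sum_{i,j}c^k_{ij}(u^\top\phi_i)\phi_j\Big|^2\\&\le8b\cdot CN\,\mathbb E\sum_i(u^\top\phi_i)^2\sum_{k,j}|c^k_{ij}|\le Cb^2NK.\end{aligned}$$
The matrix $S$ is anti-symmetric, so this bounds both variance matrices. Moreover, $\|S\|_{\rm op}\le CbKN$. Matrix Bernstein over the $m$ lists gives, with probability at least $1-n^{-3}$,
$$\|\hat B_l-B_l\|_{\rm op}\le C\frac bK\Big(\sqrt{\frac{N\log n}n}+\frac{KN\log n}n\Big)\le\tau_l.$$
The last step uses $K^2N\le Cn$.

The summands $\phi_i\phi_i^\top-G$ have norm and variance at most $CN$, so the same inequality bounds $\hat G-G$. A union bound proves (i).

For (ii), replacing item $k$ leaves $S_k$ unchanged. By (A.4), it changes $\langle A(g),\hat B_0\rangle$ by at most $16b_0\|\Pi g\|_\infty/(n(K-1))$. Apply bounded differences to the $n$ items, with $b_0=2p$. ∎

**Lemma 4.** If $\|\hat B_l-B_l\|_{\rm op}\le\tau_l$, then every matrix $B'$ of rank at most $k$ satisfies
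$$\|\tilde B_l-B_l\|_F^2\le18\big(k\tau_l^2+\|B_l-B'\|_F^2\big).$$

*Proof.* Let $\sigma_j$ be the singular values of $B_l$, and suppose $k_0$ of them exceed $\tau_l$. By Weyl's inequalities, $\tilde B_l$ has rank at most $k_0$. Hence the $(j+k_0)$-th singular value of $\tilde B_l-B_l$ is at most $\sigma_j$. Also $\|\tilde B_l-B_l\|_{\rm op}\le3\tau_l$. Thus
$$\|\tilde B_l-B_l\|_F^2\le18k_0\tau_l^2+\sum_{j>k_0}\sigma_j^2\le18\sum_j\min\{\tau_l^2,\sigma_j^2\}.$$
Finally, $\sum_{j>k}\sigma_j^2\le\|B_l-B'\|_F^2$. ∎

### A.3 Proofs of Theorems 1(a) and 2

*Proof of Theorem 1(a).* The squared error is at most 4, so we may assume that $n$ is large. The complement of the event in Lemma 3(i) contributes at most $4/n\le4\varepsilon^2$.

Work on that event, where $\hat G\succeq(c_0/2)I$. By Lemmas 2 and 4,
$$\sum_{l\ge1}\|\tilde B_l-B_l\|_F\le C\sum_{l=1}^{l_*}\Big(\sqrt{\frac{2^l}K}\sqrt{\frac Nn}\log^{5/2}n+\frac1n\Big)\le C\varepsilon\log^{5/2}n.\tag{A.5}$$

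Choose $g^*\in\mathcal G$ with $\|g^*-f_\rho\|_\infty\le\varepsilon$, and put $A^*=A(g^*)$. Inequality (A.3) gives $\|B-GA^*G\|_F\le C\varepsilon$. The bound on $\hat G-G$ then gives
$$\|B-\hat GA^*\hat G\|_F\le C\varepsilon\log n.\tag{A.6}$$

Let $E=A(\hat f)-A^*$. Comparing the objective (3.2) at $\hat f$ and at $g^*$, we obtain
$$\begin{aligned}\frac{c_0^2}4\|E\|_F^2&\le\langle E,\hat GE\hat G\rangle\le2\langle E,\tilde B-\hat GA^*\hat G\rangle\\&\le C\varepsilon\log^{5/2}n\,\|E\|_F+2\langle E,\hat B_0-B_0\rangle.\end{aligned}\tag{A.7}$$

**First case: $d\le r$.** Here $D=2d$. By (A.2),
$$\|\hat B_0-B_0\|_F^2\le N\tau_0^2\le C\frac{N^2}{nK^2}\log^4n\le C\varepsilon^2\log^4n.$$
So (A.7) gives $\|E\|_F^2\le C\varepsilon^2\log^5n$.

**Second case: $d>r$.** Here $D>2r$. Put
$$Z=\max_{g\in\mathcal G}\langle A(g-g^*),\hat B_0-B_0\rangle\ge0.$$
By Lemma 3(ii), this process has sub-Gaussian increments for the uniform norm. Dudley's entropy bound [19] and Proposition 1 give
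$$\mathbb EZ\le\frac{Cp\sqrt{\log n}}{K\sqrt n}\int_0^2\max\{\delta,\varepsilon\}^{-\frac D{2r}}d\delta\le C\log^{3/2}n\,\frac{\varepsilon^{1-\frac D{2r}}}{K\sqrt n}\le C\varepsilon^2\log^{3/2}n.$$
By (A.7), $\|E\|_F^2\le C\varepsilon^2\log^5n+CZ$.

In both cases $\|\hat f-f_\rho\|\le C\|E\|_F+C\varepsilon$. Taking expectations proves the first bound, and (2.2) gives the second. ∎

*Proof of Theorem 2.* With the new value of $D$, (A.2) still holds because $D\le d+2r$. Hence Lemmas 2–4 and (A.5) remain valid. So does (A.6), with $A^*=A(f_\rho)$. It remains to bound $\tilde B_0-B_0$ on the event of Lemma 3(i).

If $d\le2r$, Lemma 4 with $k=N$ gives $\|\tilde B_0-B_0\|_F^2\le C\varepsilon^2\log^4n$.

If $d>2r$, divide $[0,1]$ into $k=\lceil\varepsilon^{-2}\rceil$ equal intervals. Replace $\operatorname{sgn}(u-u')$ by zero when $u$ and $u'$ share an interval. This gives a sum of $k$ products, with squared $L^2$ error $1/k$. Since $B_0=B(\operatorname{sgn})-B(v_1)$, Lemmas 2 and 4 and (A.3) give
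$$\|\tilde B_0-B_0\|_F^2\le C\big((k+2pK)\tau_0^2+k^{-1}+n^{-2}\big)\le C\varepsilon^2\log^5n.$$

Thus $\hat G^{-1}(\sum_l\tilde B_l)\hat G^{-1}$ is within $C\varepsilon\log^{5/2}n$ of $A(f_\rho)$ in Frobenius norm. Clipping does not increase the error, and it bounds the loss on the exceptional event. ∎

## B Proofs for the lower bounds

### B.1 A family of hard distributions

Let $\mu$ be uniform, and let $1/h$ be an even integer. Divide $[0,1]^d$ into cubes of side $h$, and split them into two families $\mathcal A$ and $\mathcal B$ of $N_0=h^{-d}/2$ cubes each. For a cube $Q$, let $\chi_Q$ be a rescaled copy of a fixed smooth bump. It takes values in $[0,1]$, is supported in the interior of $Q$, and equals 1 on the concentric cube of side $h/2$.

Let $1\le J\le\min\{N_0,\lceil h^{-r}\rceil\}$. Assign each $Q'\in\mathcal B$ to a group $j(Q')\in\{1,\dots,J\}$, so that group sizes differ by at most one.

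Let $I_j=[(j-1)/J,j/J]$. Let $\psi_j$ take the values $-1,1,1,-1$ on the four quarters of $I_j$, and zero elsewhere. Then $\int\psi_j=\int y\psi_j(y)\,dy=0$.

Put $a=c_1h^r$ and $\lambda=8aJ$. We take the constant $c_1$ small enough that $\lambda\le1/8$. Given signs $\omega_{Q,j}$ and $\omega'_{Q'}$, define the label laws as follows.

- For $x\in Q\in\mathcal A$, the label has density $\frac14+\lambda\chi_Q(x)\sum_j\omega_{Q,j}\psi_j(y)$ on $[-2,2]$.
- For $x\in Q'\in\mathcal B$, the label equals each of $\pm t_{Q'}$ with probability $\chi_{Q'}(x)/4$, and is otherwise uniform on $[-2,2]$. Here $t_{Q'}$ is the first quartile of $I_{j(Q')}$ if $\omega'_{Q'}=1$, and the third quartile otherwise.

Each of these laws dominates one half of the uniform law on $[-2,2]$.

To compute $f_\rho$, consider the bilinear form $[\alpha,\beta]=\iint\operatorname{sgn}(y-y')\,d\alpha(y)\,d\beta(y')$. It has the following values.

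- It vanishes on two symmetric measures, by reflection.
- It vanishes on $\psi_j$ and the uniform law, by the two moment conditions.
- It vanishes on $\psi_i$ and $\psi_j$: by zero means if $i\ne j$, and by anti-symmetry if $i=j$.
- We have $[\psi_j,\delta_t]=-2\int_{-\infty}^t\psi_j$. This is zero outside $I_j$, and equals $1/(2J)$ and $-1/(2J)$ at the first and third quartiles of $I_j$.

Therefore
$$f_\rho=a\sum_{Q\in\mathcal A,\,Q'\in\mathcal B}\omega_{Q,j(Q')}\,\omega'_{Q'}\,g_{QQ'},\qquad g_{QQ'}=\chi_Q\otimes\chi_{Q'}-\chi_{Q'}\otimes\chi_Q.\tag{B.1}$$
These bumps have disjoint supports, scale $h$ and height $c_1h^r$. So Assumption 1 holds when $c_1$ is small.

### B.2 The information in one list

Take all $\omega'_{Q'}=1$. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma 5.** Suppose $Kh^d\le1$. Let $P$ and $P'$ be the laws of one observed list under two sign arrays that differ only in $\omega_{Q,j}$. Then
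$$H^2(P,P')\le C\,\frac{K^3a^2h^d\log(2J)}J.$$

*Proof.* Condition on the set $I$ of items whose inputs lie in $Q$, and on those inputs. The items remain independent, and those outside $I$ have the same law under $P$ and $P'$.

Under this conditioning, each label gives probability at most $C/J$ to any interval of length $1/J$. Indeed, its continuous part has density at most 1. Its atoms are at least $1/(2J)$ apart, and each has mass at most $C/J$ because the groups are balanced.

Change the laws of the items in $I$ one at a time. When changing item $i$, reveal the inputs, labels and tie-breakers of all the others. Their labels cut $[-2,2]$ into open gaps. The ranking is determined by the revealed data and by the gap that contains $Y_i$.

The two densities of $Y_i$ are at least $1/8$, and their difference is $\pm2\lambda\chi_Q(X_i)\psi_j$. By data processing, the squared Hellinger distance of this single change is at most
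$$32\lambda^2\,\mathbb E\sum_{\text{gaps }\Gamma}\frac1{|\Gamma|}\Big(\int_\Gamma\psi_j\Big)^2.\tag{B.2}$$

A gap contributes only if one of its endpoints is a label in $I_j$. Its contribution to the sum is then at most $\kappa(|\Gamma|)$, where
$$\kappa(t)=\min\{t,\ 1/(J^2t)\},\qquad\kappa(0)=0.$$
The other endpoint is either another label or one of $\pm2$, and the latter are at distance at least 1 from $I_j$. So the sum is at most
$$\sum_{k\ne i}\mathbf 1\{Y_k\in I_j\}\Big(\frac2{J^2}+\sum_{k'\notin\{i,k\}}\kappa(|Y_k-Y_{k'}|)\Big).$$

For any $y\in[-2,2]$, decomposing the distance into intervals of length $1/J$ gives
$$\mathbb E\,\kappa(|y-Y_{k'}|)\le\frac CJ\Big(\frac1J+\sum_{t=1}^{4J}\frac1{Jt}\Big)\le\frac{C\log(2J)}{J^2}.$$
Also $\mathbb P(Y_k\in I_j)\le C/J$. Hence (B.2) is at most
$$C\lambda^2K^2\log(2J)/J^3\le Ca^2K^2\log(2J)/J.$$

The triangle inequality for $H$ multiplies this bound by at most $|I|^2$. The conditioning variables have the same law under $P$ and $P'$, and $\mathbb E|I|^2\le Kh^d+(Kh^d)^2\le2Kh^d$. Averaging completes the proof. ∎

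### B.3 Proofs of Theorems 1(b) and 3

*Proof of Theorem 1(b).* We use Assouad's argument [21], with all $\omega'_{Q'}=1$. Suppose that changing any one sign $\omega_{Q,j}$ moves the law of the sample by at most $1/2$ in Hellinger distance, and hence in total variation. Under the uniform prior, every guess of each sign is then wrong with probability at least $1/4$.

By (B.1), $f_\rho=a\omega_{Q,j}$ on the set
$$S_{Q,j}=\{(x,x'):\chi_Q(x)=1,\ \chi_{Q'}(x')=1\text{ for some $Q'$ in group }j\}.$$
These $N_0J$ sets are disjoint, and each has measure at least $c/(N_0J)$.

Guess $\omega_{Q,j}$ by the majority value of $s_{\hat f}$ on $S_{Q,j}$. If the guess is wrong, then $s_{\hat f}f_\rho<0$ and $|\hat f-f_\rho|\ge a$ on at least half of that set. Averaging over the prior, we find one distribution for which
$$\mathbb E\mathcal R(\hat f)\ge ca,\qquad\mathbb E\|\hat f-f_\rho\|^2\ge ca^2.$$
It remains to choose $h$ and $J$. Recall that $H^2$ is subadditive over independent observations.

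**First term.** Take $J=1$ and the largest admissible $h\le n^{-1/(2r+d)}$. Even with all labels revealed, the sample has $H^2\le Cnh^da^2\le Cc_1^2$. This is at most $1/4$ for small $c_1$.

**Second term.** We may assume $K\le K_*$, since otherwise the first term dominates. Take the largest admissible $h\le(nK^2\log n)^{-1/(2r+D)}$, and $J=\min\{N_0,\lceil h^{-r}\rceil\}$. Then $h^d/J\le Ch^D$.

The condition $K\le K_*$ is equivalent to $K^2\le(nK^2)^{(D-d)/(2r+D)}$. It therefore implies $K^2\le h^{-(D-d)}\le h^{-d}$, so Lemma 5 applies. Summing over the $n/K$ lists gives
$$H^2\le Cc_1^2\,nK^2h^{2r+D}\log n\le Cc_1^2\le1/4.\qquad∎$$

*Proof of Theorem 3.* Take $J=1$ and the largest admissible $h\le(nK)^{-1/(2r+2d)}$. Draw all signs $\omega_{Q,1}$ and $\omega'_{Q'}$ independently and uniformly. The coefficients $\vartheta_{QQ'}=\omega_{Q,1}\omega'_{Q'}$ in (B.1) are centered and orthonormal.

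Condition on the inputs and the signs, and put $T_{ij}=\operatorname{sgn}(R_i-R_j)$. The variance of the second-order Hoeffding component of $T_{ij}$ is its squared $L^2$ distance from the additive functions of the two items. For uniform labels this distance is
$$\mathbb E\big(\operatorname{sgn}(U-U')-2(U-U')\big)^2=1/3.$$
Our label laws dominate half of the uniform law, so here it is at least $1/12$. Hoeffding components are orthogonal. Hence, for any coefficients $\alpha_{ij}$ indexed by the observed pairs,
$$\operatorname{Var}\Big(\sum\alpha_{ij}T_{ij}\Big)\ge\frac1{12}\sum\alpha_{ij}^2.$$

Fix $g=g_{QQ'}$ and $\vartheta=\vartheta_{QQ'}$. The coefficient $\hat\vartheta=\langle\hat f,g\rangle/(a\|g\|^2)$ has the form $\alpha_0+\sum\alpha_{ij}T_{ij}$, where the $\alpha$'s depend only on the inputs. Given the inputs, orthonormality and the variance bound yield
$$\mathbb E(\hat\vartheta-\vartheta)^2\ge\Big(1-a\sum\alpha_{ij}g(X_i,X_j)\Big)^2+\frac1{12}\sum\alpha_{ij}^2\ge\frac1{1+12a^2\sum g(X_i,X_j)^2}.$$

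The denominator has mean at most $1+Ca^2nKh^{2d}\le C$. Jensen's inequality gives $\mathbb E(\hat\vartheta-\vartheta)^2\ge c$. Summing over the orthogonal functions $g_{QQ'}$, the average risk is at least $ca^2\sum\|g_{QQ'}\|^2\ge c'h^{2r}$. ∎

## C Proofs for deep ReLU networks

*Proof of Theorem 4.* We use the notation of Section A.1. By [18, Proposition 3], multiplication on a fixed bounded square can be approximated within $\eta$ by a ReLU network of depth and size $O(\log(1/\eta))$.

Each $e_\nu$ is a polynomial of bounded degree, with bounded coefficients, in at most $2d$ clipped affine functions of $x$. Hence $e_\nu$ and $e_\nu\otimes e_{\nu'}$ can be approximated within $\delta/M^2$ with depth and size $C\log(1/\delta)$.

If $d\le r$, sum the $M^2$ terms of (A.1). The size is at most $C\delta^{-2d/r}\log(1/\delta)$.

Now let $d>r$. Color the nodes by their grid indices modulo $4s$. There are boundedly many colors, and nodes of the same color are at least $4/q$ apart. Let $\eta_\nu(x)$ be $2-q|x-z_\nu|_\infty$, clipped to $[0,1]$. This is a ReLU network of bounded size, and it equals 1 on the support of $e_\nu$. Within one color, at most one $\eta_\nu$ is nonzero at any point.

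For a color $\gamma$, put
$$e^\gamma=\sum_{\nu\in\gamma}e_\nu,\qquad u^\gamma=\sum_{\nu\in\gamma}\eta_\nu u_\nu.$$
If $\nu\in\gamma$ and $e_\nu(x)\ne0$, then $u^\gamma(x)=u_\nu$. So the approximant in Lemma 1 equals
$$\sum_{\gamma,\gamma'}e^\gamma(x)\,e^{\gamma'}(x')\,\Psi\big(u^\gamma(x),u^{\gamma'}(x')\big).$$

The pieces have the following costs.

- The maps $u^\gamma$ are computed exactly with $CMk$ weights and bounded depth.
- The function $\Psi$ is computed exactly with $Ck^2\le CMk$ weights and bounded depth.
- Each $e^\gamma$ is approximated within $\delta$ with $CM\log(1/\delta)$ weights.
- The remaining products are boundedly many and have bounded factors. They, and the identity layers that align depths, cost $C\log(1/\delta)$.

Since $Mk\le C\delta^{-D/r}$, rescaling $\delta$ by a constant completes the proof in both cases. ∎

The last lemma is standard, and we include a proof by the offset method of [22]. Here $P$ and $P_m$ denote the population and empirical means.

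**Lemma 6.** Let $\mathcal L$ be a class of functions bounded by 4, with $Pg\ge0$ and $Pg^2\le M_0(Pg)^\beta$, where $M_0\ge1$ and $\beta\in[0,1]$. Suppose that $\mathcal L$ has a $(1/m)$-net of size at most $e^V$ in every empirical $L^1$ norm, with $1\le V\le m$. If $\hat g$ minimizes $P_mg$ to within $1/m$, then
$$\mathbb EP\hat g\le2\inf_{g\in\mathcal L}Pg+CM_0(V/m)^{1/(2-\beta)}.$$

*Proof.* For $0<\lambda\le1$, let
$$Z=\sup_g\{(P-P_m)g-\lambda(P+P_m)g^2\}.$$
Symmetrization with Rademacher signs $\epsilon_i$ gives
$$\mathbb EZ\le2\,\mathbb E\sup_g\frac1m\sum_i(\epsilon_ig_i-\lambda g_i^2),$$
where $g_i$ is the value of $g$ at the $i$-th observation. For each fixed $g$, we have $\mathbb E_\epsilon\exp(2\lambda\sum_i(\epsilon_ig_i-\lambda g_i^2))\le1$. Passing to the net therefore gives $\mathbb EZ\le CV/(\lambda m)$.

Apply the same argument to the class $\{-g^2\}$ with $\lambda=1/32$, and use $g^4\le16g^2$. This yields $P_mg^2\le3Pg^2+2Z'$ for all $g$, where $\mathbb EZ'\le CV/m$. Consequently,
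$$P\hat g\le P_m\hat g+4\lambda M_0(P\hat g)^\beta+Z+2\lambda Z'.$$

Put $t=(V/m)^{1/(2-\beta)}$ and $\lambda=t^{1-\beta}/(8M_0)$. The second term on the right is then at most $(P\hat g+t)/2$. Rearrange, take expectations, and use $\mathbb EP_m\hat g\le\inf_gPg+1/m$. ∎

*Proof of Theorem 5.* We may assume that $n$ is large. A fixed ReLU architecture with $W$ weights and depth $L$ has pseudo-dimension at most $CLW\log W$ [23]. A bounded class of pseudo-dimension $v$ has $L^1$ covering numbers at most $(C/\eta)^{Cv}$ at scale $\eta$ [24]. There are at most $(CW)^{CW}$ sparse architectures.

Clipping and both losses are Lipschitz on the relevant ranges. Covering the two terms of $f\in\mathcal H$ separately, we can therefore apply Lemma 6 with
$$V=C\delta^{-D/r}\log^4n,\qquad V/m\le C\delta^{2+\theta}.$$
Let $\Phi$ be the network that Theorem 4 provides for $f_\rho$.

(a) The excess loss $g=(f-T)^2-(f_\rho-T)^2$ satisfies $Pg=\|f-f_\rho\|^2$ and $Pg^2\le16Pg$. Since $f_\rho$ is anti-symmetric, the member of $\mathcal H$ built from $\Phi/2$ is uniformly within $\delta$ of $f_\rho$. Lemma 6 with $\beta=1$ gives the bound $C\delta^2$.

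(b) Since $|f|\le1$, the excess hinge loss is $g=T(\operatorname{sgn}f_\rho-f)$. It satisfies
$$Pg=\mathbb E\big[|f_\rho|\,|f-\operatorname{sgn}f_\rho|\big]\ge\mathcal R(f).$$
Splitting at $|f_\rho|=t$ gives $Pg^2\le2Pg/t+4C_\theta t^\theta$. Optimizing over $t$ gives the variance condition with $\beta=\theta/(1+\theta)$.

The member of $\mathcal H$ built from $\Phi/\delta$ equals $\operatorname{sgn}f_\rho$ wherever $|f_\rho|>2\delta$. Its excess risk is thus at most $C\delta^{1+\theta}$. Lemma 6 now gives
$$\mathbb E\mathcal R(\hat f)\le C\delta^{1+\theta}+C(\delta^{2+\theta})^{\frac{1+\theta}{2+\theta}}\le C\delta^{1+\theta}.\qquad∎$$
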